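\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\DDD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\error}{{\rm error}}
\newcommand{\View}{{\rm View}}
\newcommand{\Lap}{{\rm Lap}}

\title{Private Everlasting Robust Predictors Cannot Forget Quickly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private everlasting predictor [Naor et al., 2023] labels an unbounded stream of queries by storing these queries and retraining on them. Stemmer [2024] made such predictors robust to poisoning and removed the time horizon from their sample complexity. We show that the time horizon cannot be removed from a second resource: the length of time for which user data sits unprotected in memory. Say that a predictor has {\em retention} $w$ if, from round $i+w(i)$ onwards, its internal state is differentially private with respect to the $i$th query. Stemmer's predictor for rectangles may store that query for $\Omega(i)$ rounds. We determine how far this can be improved.
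\begin{itemize}
\item {\bf A square-root lower bound.} For every class of infinite Littlestone dimension, robust prediction requires $\sum_i w(i)^{-2}<\infty$. This holds for every size of the training set and every finite privacy parameter $\eps$. For rectangles in $d$ dimensions, with small error $\alpha$ and a fraction $\gamma\le\frac12$ of legitimate queries, it requires $w(i)=\Omega(\sqrt{di/(\alpha\gamma)})$.
\item {\bf A matching construction.} Every class of VC dimension $d$ has a private robust predictor with retention $\tilde O(\sqrt{di/(\alpha\gamma\eps)})$ for large $i$.
\item {\bf A sharp transition in the poisoning rate.} For thresholds and $\alpha<\frac14$, retention $O(\log i)$ suffices if $\gamma>\frac1{1+2\alpha}$, while retention $\omega(\sqrt i)$ is necessary if $\gamma<\frac1{1+2\alpha}$.
\end{itemize}
\end{abstract}

\section{Introduction}

A {\em private learner} \cite{KLNRS} is a PAC learner whose output is differentially private (DP) \cite{DMNS} with respect to its training set. Some very simple classes have no such learner. These include thresholds over the reals and, more generally, all classes of infinite Littlestone dimension \cite{BNSV,ALMM}.

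{\em Private prediction} \cite{DF} avoids this barrier by keeping the hypothesis inside a black box and releasing only labels; see \cite{Yan} for recent bounds against adversarial queries. Naor, Nissim, Stemmer, and Yan \cite{NNSY} showed that a finite training set lets such a box answer unboundedly many queries. In their model of {\em private everlasting prediction (PEP)}, the box retrains on its own queries and must protect them too.

Stemmer \cite{Stemmer} strengthened this model in two ways. First, a {\em private everlasting robust predictor (PERP)} must stay accurate when only a $\gamma$ fraction of the queries come from the underlying distribution and the rest are adversarial. Second, the $i$th query receives its own privacy parameter $\bdelta(i)$, and these parameters have a small sum. The resulting predictors are ``truly everlasting'', in that their sample complexity does not involve the time horizon.

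\begin{theorem}[\cite{Stemmer}, informal]\label{thm:old}
Axis-aligned rectangles in $\R^d$ have a truly everlasting PERP with error $\alpha$ that uses $\tilde O(\frac{d}{\alpha\eps^2})$ training examples, where $\tilde O$ hides polylogarithmic factors, including those in $\frac1\gamma$.
\end{theorem}

These guarantees concern only the answers. Inside the box the queries are stored in the clear, where a break-in or a subpoena would expose them. The exposure also gets worse as the system ages. The algorithm behind Theorem~\ref{thm:old} works in phases of geometrically growing length, so a query made in round $i$ may stay in memory for $\Omega(i)$ further rounds. Naor et al.\ proved that a predictor for a class with no private learner must make {\em some} use of its queries. This leaves open the possibility that it needs each query only briefly. Can a truly everlasting predictor promise to forget every user after a fixed number of rounds, or at least after ${\rm polylog}(i)$ rounds?

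\subsection{Our Contributions}

We say that a predictor has {\em retention} $w$ if the $i$th query remains private even against an attacker who reads the internal state in round $i+w(i)$ or later (Definition~\ref{def:retention}). This is pan-privacy \cite{DNPRY} with a grace period. The predictor may keep private statistics of all its past inputs forever, and its memory and running time are unrestricted. Our main result answers the question negatively.

\begin{theorem}[informal]\label{thm:introLB}
Let $\alpha<\min\{\frac14,\frac{1-\gamma}{2\gamma}\}$. Every truly everlasting PERP for a class of infinite Littlestone dimension satisfies $\sum_i w(i)^{-2}<\infty$. In particular, retention $O(\sqrt{i\log i})$ is impossible. For rectangles in $\R^d$, with $\gamma\le\frac12$ and $\alpha\le\frac1{16}$, we have $w(i)=\Omega\big(\sqrt{di/(\alpha\gamma)}\big)$ for every $i$.
\end{theorem}

The bound does not depend on the size of the training set or on $\eps$. To our knowledge, no lower bound that grows with $i$ was known for any class.

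\paragraph{The square root is optimal.} The linear retention of Theorem~\ref{thm:old} can be reduced to almost this bound, for all classes at once.

\begin{theorem}[informal]\label{thm:introUB}
Every class of VC dimension $d$ has a truly everlasting PERP with sample complexity $\tilde O(\frac{d^2}{\alpha^2\gamma\eps^2})$ and retention $w(i)=\tilde O\big(\sqrt{Ri}+R^2\big)$, where $R=\frac d{\alpha\gamma\eps}$. We make no claim about its running time.
\end{theorem}

Up to logarithmic factors, this is the sample complexity of the generic PERP in \cite{Stemmer}. For rectangles, constant $\eps$, and large $i$, the two theorems agree up to logarithmic factors in all of $i,d,\alpha,\gamma$. They also yield a dichotomy. A class of finite Littlestone dimension has a private learner \cite{BLM}, so its predictor never has to store a query. For every other class of finite VC dimension, the optimal retention in the regime of Theorem~\ref{thm:introLB} is $i^{1/2+o(1)}$.

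\paragraph{A critical poisoning rate.} For thresholds, the lower bound is caused by the robustness requirement, and we locate the exact amount of poisoning at which it appears.

\begin{theorem}[informal]\label{thm:introPT}
Fix $\alpha<\frac14$. Thresholds over $\R$ have a truly everlasting PERP with retention $O(\log i)$ if $\gamma>\frac1{1+2\alpha}$. They require retention $\omega(\sqrt i)$ if $\gamma<\frac1{1+2\alpha}$.
\end{theorem}

We leave open the remaining factors of $\log i$ and $\eps$, and whether every VC class admits polylogarithmic retention when $\gamma=1$. Like the impossibility results of \cite{BNSV,ALMM}, our lower bound uses very large finite subsets of the domain.

\paragraph{Relation to earlier work.} Immorlica et al.\ \cite{ILMS} study mean estimation and regression by algorithms whose state must be a subset of the recent inputs. They show that a logarithmic window suffices, and note that their restriction does not imply privacy. Cohen et al.\ \cite{CSSV} connect pan-privacy to data deletion. Lower bounds are known for private query-answering mechanisms that are stateless \cite{DNV} or must forget a prefix of their queries \cite{CDK}. Our predictors, in contrast, may depend strongly on the prefix as a whole. Superlinear sample schedules, like the one in our construction, appear in work on model collapse \cite{Shumailov,XHC}. There, error accumulates because a given estimator is retrained on its own samples. Here fresh legitimate points keep arriving, and the bound holds for all algorithms.

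The use of Ramsey's theorem to make a private algorithm comparison-based is taken from \cite{ALMM}; see also \cite{CLNSS} for an online setting. Our new ingredients are Lemma~\ref{lem:compare}, which eliminates all comparisons between points that arrive far apart in time, and an attack that moves the threshold without changing any remaining comparison. The algorithm of Theorem~\ref{thm:introUB} is a variant of that of \cite{NNSY}. It combines noisy voting \cite{DF}, private relabeling \cite{BNS}, and subsampling \cite{KLNRS}. What we add is the schedule and the analysis of retention.

\section{Preliminaries}

\paragraph{Notation.} We write $[N]=\{1,\dots,N\}$. Datasets are multisets, and two datasets are {\em neighboring} if they differ by the insertion of one element. For concepts $f,g$ we write $\error_\DDD(f,g)=\Pr_{x\sim\DDD}[f(x)\ne g(x)]$. We make the usual measurability assumptions.

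\subsection{Preliminaries from private prediction}

We recall the model of \cite{NNSY,Stemmer}, with the internal state made explicit.

\begin{definition}[Prediction oracle]
A prediction oracle $\AAA$ maps a training set $S\in(X\times\{0,1\})^*$ to a random state $\sigma_0$. In round $r\ge1$ it receives $x_r\in X\cup\{\bot\}$, where $\bot$ means that no query was made. From $(r,\sigma_{r-1},x_r)$ and fresh coins it computes a label and a new state $\sigma_r$.
\end{definition}

Thus $\sigma_r$ contains everything that $\AAA$ carries between rounds, including saved coins. We let $h_r(x)$ be the label that $\AAA$ would return for $x$ from state $\sigma_r$. This is a randomized hypothesis, and $\error_\DDD(c,h_r)$ is taken over both $x\sim\DDD$ and the fresh coins.

\begin{definition}[Robust prediction \cite{Stemmer}]\label{def:robust}
The oracle $\AAA$ is an {\em $(\alpha,\beta,\gamma,n)$-everlasting robust predictor} for a class $C$ if the following holds for all $c\in C$, all distributions $\DDD$, and all adversaries. Let $S$ consist of $n$ independent samples from $\DDD$, labeled by $c$. Each query is, independently with probability $\gamma$, a fresh sample from $\DDD$, in which case we call it {\em legitimate}. Otherwise the adversary chooses it, knowing the earlier inputs and outputs of $\AAA$. Then, with probability at least $1-\beta$, all $r\geq 0$ satisfy $\error_\DDD(c,h_r)\le\alpha$.
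\end{definition}

Privacy is defined by a game with a secret bit $b$. An attacker $\BBB$ picks datasets $S^0,S^1$ that are equal or neighboring, and $\AAA$ is trained on $S^b$. Then $\BBB$ adaptively submits $T$ queries and sees the answers. If $S^0\neq S^1$ we put $r^*=0$. Otherwise, $\BBB$ may mark one query as its challenge when submitting it, and $r^*$ denotes that round. In round $r^*$ the oracle receives the query if $b=1$ and receives $\bot$ if $b=0$, and the answer is withheld. Let $\View^b_T$ consist of the coins of $\BBB$ and the answers it sees.

\begin{definition}[Privacy \cite{Stemmer}]\label{def:privacy}
The oracle $\AAA$ is {\em $(\eps,\bdelta)$-private} if for all $\BBB$, $T$, $i\ge0$, $b\in\{0,1\}$, and events $F$,
\begin{equation}\label{eq:privacy}
\Pr[\View^b_T\in F,\ r^*=i]\le e^\eps\Pr[\View^{1-b}_T\in F,\ r^*=i]+\bdelta(i).
\end{equation}
\end{definition}

We say that $\bdelta$ has {\em total at most $\delta^*$} if $n\bdelta(0)+\sum_{i\ge1}\bdelta(i)\le\delta^*$. This sum has one term for each training example and one for each query.

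\section{Adding Retention to the Definition of PEP}

\begin{definition}[Retention]\label{def:retention}
Let $w:\{0,1,2,\dots\}\to\{1,2,\dots\}$ be nondecreasing. The oracle $\AAA$ has {\em $(\eps,\bdelta)$-retention $w$} if, whenever $T\ge i+w(i)$, inequality~\eqref{eq:privacy} holds with the state $\sigma_T$ appended to the view.
\end{definition}

The value $w(0)$ is the deadline for the training set. Asking only that old queries be deleted would achieve nothing, since the oracle could keep an encoding of them. Our constructions satisfy both Definition~\ref{def:privacy} and Definition~\ref{def:retention}. The lower bound uses much less: only attackers who fix all inputs in advance and look only at $\sigma_{i+w(i)}$.

\begin{remark}
The lower bound needs a bound on the total of $\bdelta$, which is the device introduced in \cite{Stemmer} to exclude predictors that leak records. Indeed, for any fixed $\delta>0$, an oracle with a large enough training set can keep each example with probability $\delta$, learn from these non-privately, and ignore the queries. It has retention $1$ with $\eps=0$ and $\bdelta\equiv\delta$.
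\end{remark}

\section{A Lower Bound on Retention}

\begin{definition}[Ladders]
A class $C$ {\em contains $d$ ladders} if for every $N$ there are points $z_{\ell,v}$, for $\ell\in[d]$ and $v\in[N]$, with the following property. For every $\theta\in[N]^d$, some $c\in C$ satisfies $c(z_{\ell,v})=1\iff v\le\theta_\ell$.
\end{definition}

Rectangles in $\R^d$ contain $d$ ladders: let $z_{\ell,v}$ be $v$ times the $\ell$th unit vector, and use the rectangle $\prod_\ell[0,\theta_\ell]$. By a theorem of Shelah, every class of infinite Littlestone dimension contains one ladder (see \cite[Theorem~3]{ALMM}).

\begin{theorem}\label{thm:LB}
Let $C$ contain $d\geq1$ ladders, let $n\ge1$, and let $\eps<\infty$. Let $\AAA$ be an $(\alpha,\beta,\gamma,n)$-everlasting robust predictor for $C$ with $(\eps,\bdelta)$-retention $w$, where $\alpha,\gamma>0$ and $\bdelta$ has total at most $\delta^*$.
\begin{enumerate}
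\item If $\alpha<\min\{\frac14,\frac{1-\gamma}{2\gamma}\}$ and $2\beta+\delta^*<1$, then $\sum_{i\ge0}w(i)^{-2}<\infty$. Hence $w(i)/\sqrt i\to\infty$.
\item If $\alpha\le\frac{1-\gamma}8$ and $\beta,\delta^*\le\frac18$, then
\[
\sum_{i\ge0}\frac1{w(i)^2}\le\frac{600\,\alpha\gamma}{(1-\gamma)d},
\qquad\text{and hence}\qquad
w(i)\ge\sqrt{\frac{(1-\gamma)\,d\,(i+1)}{600\,\alpha\gamma}}\quad\text{for all } i.
\]
\end{enumerate}
\end{theorem}

We fix such $C$ and $\AAA$ for the rest of this section.

\subsection{A simplified overview of the attack}

Consider thresholds and a constant retention $w$, and divide time into phases of length $w$. We first show that the oracle can, in effect, only compare points from the same phase or from consecutive phases. It may remember the outcomes of these comparisons forever.

Now draw the queries uniformly from an interval of length about $\frac1\gamma$ that contains the support $[0,1]$ of $\DDD$. Between phases, deform the line slightly while holding the points of the last phase in place. No comparison available to the oracle changes. If the deformations never stretch the line by much, the deformed stream still has density at least $\gamma$ on $[0,1]$, so a poisoning adversary can produce it.

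The points of one phase are about $\frac1{\gamma w}$ apart, and we show that the line can advance by a constant fraction of this distance per phase. After $T$ rounds it has moved by about $\frac T{\gamma w^2}$. It can be moved either left or right, and the oracle cannot tell which happened. Accuracy therefore forces $\frac T{\gamma w^2}\lesssim\alpha$.

\subsection{Reducing to comparisons between nearby inputs}\label{sec:compare}

Fix $T\ge w(0)$ and an odd number $Q$, and let $M=n+T+Q$. An {\em input} over $[N]$ is a sequence $x=(x_1,\dots,x_M)$ of {\em records}. Each record has a {\em tag} $\ell\in[d]$ and a {\em value} $v\in[N]$, and stands for the point $z_{\ell,v}$. The tags of the first $n$ records also include a label.

Consider the following experiment. Train $\AAA$ on the first $n$ records and submit the next $T$ as queries. Then evaluate $h_T$ on the last $Q$ records (the {\em test records}), with independent coins, and output the majority label. Let $\Phi(x)$ be the probability that the output is 1. For $n\le m\le n+T$, let $\mu_m(x)$ be the law of the state after $m$ records.

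The {\em deadline} of record $j$ is $e(j)=n+w(0)$ if $j\le n$, and $e(j)=j+w(j-n)$ otherwise. We reset every deadline larger than $n+T$ to $M$. The function $e$ is nondecreasing. Let $J\geq n$ be the last record with $e(J)\le n+T$. Put $\delta_j=\bdelta(\max\{0,j-n\})$ and $\Delta_j=\delta_1+\dots+\delta_j$, so that $\Delta_J\le\delta^*$. We use only two properties of the experiment.
\begin{itemize}
\item[(P1)] The measure $\mu_m(x)$ depends only on $x_1,\dots,x_m$. Each later state, and the output, is obtained from the state after $m$ records by a Markov kernel that depends only on the records read since then.
\item[(P2)] For $j\le J$ there is a probability measure $\nu$, depending only on the records $x_k$ with $k\le e(j)$ and $k\ne j$, such that $\mu_{e(j)}(x)(E)\le e^\eps\nu(E)+\delta_j$ for all events $E$.
\end{itemize}
For (P2), apply Definition~\ref{def:retention} with record $j$ as the challenge. From now on, an {\em experiment} is any process with these two properties.

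A {\em blurring} from $[N']$ to $[N]$ is a list of distributions $\pi_1,\dots,\pi_N$ on $[N']$ such that the support of $\pi_v$ lies strictly below that of $\pi_{v+1}$. It turns an experiment over $[N']$ into one over $[N]$, by replacing each value $v$ with an independent sample from $\pi_v$ when it is read. Averaging preserves (P1) and (P2). A composition of blurrings is a blurring, and so is the restriction to a subset.

The {\em profile} of an input with distinct values consists of all its tags, together with the outcomes of the comparisons between the values of records $j$ and $k$ for all $j<k\le e(j)$.

\begin{lemma}\label{lem:compare}
For all $N$ and $\eta>0$ there is $N'$ such that every experiment over $[N']$ has a blurring to $[N]$ with the following property. If $x$ and $x'$ each have distinct values, and they have the same profile, then $|\Phi(x)-\Phi(x')|\le\delta^*+\eta$.
\end{lemma}

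The difficulty is to pay each $\delta_j$ only once. A hybrid argument would pay it whenever record $j$ is moved, and group privacy would multiply it by an exponential factor. We instead construct a single measure that lies below all the relevant state distributions, and track its mass.

\begin{proof}
Let $\tau$ be a profile. A tuple of values for some of the records {\em fits} $\tau$ if the values are distinct and obey the comparisons that $\tau$ prescribes among these records. Tags are always taken from $\tau$. Since $e$ is nondecreasing, $\tau$ prescribes the entire order of records $j,\dots,e(j)$. If a tuple fits $\tau$, then so does every outcome of blurring it. A {\em minorant} of a family of measures is a nonnegative measure that is at most each of them. We prove the following statement by induction on $j\le J$.

\begin{quote}
$(*_j)$\quad For all $N,\eta$ there is $N'$ such that every experiment over $[N']$ has a blurring to $[N]$ with this property: for every $\tau$ and every $y\in[N]^{e(j)-j}$, the family
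$\{\mu_{e(j)}(u,y): u\in[N]^j,\ (u,y)\text{ fits }\tau\}$
has a minorant of mass at least $1-\Delta_j-\eta$.
\end{quote}

Choose an integer $B$ and $\kappa>0$ with $2e^{2\eps}/B+4\kappa\le(\frac\eta{2N})^2$. Let $N_1$ be large enough for the application of Ramsey's theorem below. In what follows, $u$ denotes the values of records $1,\dots,j-1$, the value of record $j$ is $v$, and $y$ denotes the values of records $j+1,\dots,e(j)$.

\paragraph{Step 1: the inherited minorant.} Apply $(*_{j-1})$ with parameters $N_1,\frac\eta2$, and work in the resulting experiment over $[N_1]$. Using (P1), push its minorants forward from time $e(j-1)$ to time $e(j)$. For every $(v,y)$ that fits $\tau$, this gives a measure $R_\tau(v,y)$ of mass at least $1-\Delta_{j-1}-\frac\eta2$ such that
\begin{equation}\label{eq:minor}
R_\tau(v,y)\le\mu_{e(j)}(u,v,y)\qquad\text{whenever $(u,v,y)$ fits $\tau$.}
\end{equation}
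If $j=1$, we simply take $N'=N_1$ and $R_\tau(v,y)=\mu_{e(1)}(v,y)$.

\paragraph{Step 2: a reference measure that does not depend on $v$.} Let $H_0$ be the set of multiples of $M$ in $[N_1-M]$. For $y$ with entries in $H_0$, let $I_\tau(y)$ be the set of $v\in H_0$ such that $(v,y)$ fits $\tau$, and suppose that this set is nonempty. We claim that there is a single $u$ such that $(u,v,y)$ fits $\tau$ for all $v\in I_\tau(y)$.

To see this, take any input with profile $\tau$ and copy the order of its first $e(j)$ values, as follows. The entries of $y$, together with $0$ and $N_1+1$, cut the integers into gaps, and the order assigns each of the first $j$ records to a gap. The records that share a gap with record $j$ and lie above it receive consecutive integers just below the upper end of that gap. All other records before $j$ receive consecutive integers just above the lower end of their gap. Each such run has length less than $M$, so it meets no element of $H_0$. This proves the claim.

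Let $\nu_{\tau,y}$ be the measure given by (P2) for this $u$ and $y$. For $v\in I_\tau(y)$, define $R'_\tau(v,y)$ to be the minimum of the measures $R_\tau(v,y)$ and $e^\eps\nu_{\tau,y}$. By \eqref{eq:minor} and (P2), taking this minimum loses mass at most $\delta_j$. So $R'_\tau(v,y)$ has mass at least $1-\Delta_j-\frac\eta2$, and it has a density $r_{\tau,v,y}$ with respect to $\nu_{\tau,y}$ that takes values in $[0,e^\eps]$.

\paragraph{Step 3: making the densities equiangular.} Consider a subset of $H_0$ of size $e(j)-j+2$. For each $\tau$ there is exactly one way to list it as $v,v',y$ with $v<v'$ and $v,v'\in I_\tau(y)$. Color the subset by the vector
\[
\Big(\big\lfloor\langle r_{\tau,v,y},r_{\tau,v',y}\rangle/\kappa\big\rfloor\Big)_\tau,
\]
where the inner product is that of $L^2(\nu_{\tau,y})$. The number of colors is bounded in terms of $M,d,\eps,\kappa$. By the finite Ramsey theorem, if $N_1$ is large enough (independently of the experiment), then $H_0$ has a monochromatic subset $H$ of size $NB$. Split $H$ into consecutive blocks $H_1,\dots,H_N$ of size $B$.

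Fix $\tau$ and $y$ with entries in $H$, and abbreviate $r_v=r_{\tau,v,y}$. There is $c_\tau\ge0$ such that $\langle r_v,r_{v'}\rangle\in[c_\tau,c_\tau+\kappa]$ for all distinct $v,v'\in I_\tau(y)\cap H$. Suppose that $H_k,H_{k'}\subseteq I_\tau(y)$ are distinct blocks. Put $\xi_v=\frac1B$ on $H_k$ and $\xi_v=-\frac1B$ on $H_{k'}$. Since $\sum_v\xi_v=0$,
\begin{equation}\label{eq:L2}
\Big\|\sum_v\xi_vr_v\Big\|_1^2\le\Big\|\sum_v\xi_vr_v\Big\|_2^2
=\sum_{v,v'}\xi_v\xi_{v'}\big(\langle r_v,r_{v'}\rangle-c_\tau\big)
\le\frac{2e^{2\eps}}B+4\kappa\le\Big(\frac\eta{2N}\Big)^2.
\end{equation}

\paragraph{Step 4: averaging.} Blur once more, with $\pi_k$ uniform on $H_k$. Fix $\tau$ and $\bar y\in[N]^{e(j)-j}$. For each $k\in[N]$ such that $(k,\bar y)$ fits $\tau$, let $\bar R_k$ be the average of $R'_\tau(v,y)$ over the blurred values $(v,y)$ of $(k,\bar y)$. If there is no such $k$, there is nothing to prove.

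Averaging \eqref{eq:minor} shows that, in the new experiment, $\bar R_k\le\mu_{e(j)}(\bar u,k,\bar y)$ whenever $(\bar u,k,\bar y)$ fits $\tau$. Hence $\min_k\bar R_k$ is a minorant of the family in $(*_j)$. Averaging \eqref{eq:L2} over $y$ shows that any two of the measures $\bar R_k$ are at $L^1$ distance at most $\frac\eta{2N}$. There are at most $N$ of them, so their minimum has mass at least $1-\Delta_j-\eta$. This proves $(*_j)$.

\paragraph{Conclusion.} Apply $(*_J)$ with parameters $N_2,\frac\eta2$, for a large $N_2$. Let $x$ have profile $\tau$, and let $y$ be the values of its records $J+1,\dots,M$. Run the rest of the experiment from the minorant at time $e(J)$, and let $G_\tau(y)$ be the mass of the output 1. By (P1), this depends only on $\tau$ and $y$, and
\[
G_\tau(y)\le\Phi(x)\le G_\tau(y)+\delta^*+\tfrac\eta2.
\]
Since $e(J+1)=M$, the profile $\tau$ determines the order of $y$. We may therefore color each $(M-J)$-subset of $[N_2]$ by $(\lfloor2G_\tau(y)/\eta\rfloor)_\tau$. Restricting to a monochromatic set of size $N$ proves the lemma.
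\end{proof}

\subsection{Moving the line past random points}\label{sec:drift}

Let $a,s,L>0$, and let $t_1\le\dots\le t_P$ be positive integers. For each $p\in[P]$, draw $t_p$ independent pairs $(\ell,u)$ uniformly from $[d]\times[-a,L-a]$. Let $U^\ell_p$ be the set of numbers $u$ drawn with index $\ell$ at stage $p$. Define functions on $\R$ by $f^\ell_0=f^\ell_1=0$ and
\[
f^\ell_{p+1}(u)=\min\Big\{a,\ \min_{v\in U_p^\ell}\big(f^\ell_p(v)+s|u-v|\big)\Big\},
\]
where a minimum over the empty set is $+\infty$. This is the standard maximal Lipschitz extension, capped at $a$. By induction, each $f_p^\ell$ is $s$-Lipschitz with values in $[0,a]$. Consequently,
\begin{equation}\label{eq:pinned}
f^\ell_{p+1}=f^\ell_p\quad\text{on }U^\ell_p.
\end{equation}
The next lemma shows that these functions nevertheless reach the cap. Its proof is a first-moment bound of the kind used in first-passage percolation, weighted to allow for unequal $t_p$.

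\begin{lemma}\label{lem:drift}
Let $0<\kappa\le\frac14$, and suppose that $\sum_{p=1}^P\frac1{t_p}\ge\frac{4a}{\kappa sdL}$. Then $\Pr[f^\ell_{P+1}(u)<a]\le\kappa$ for every $\ell$ and $u$.
\end{lemma}

\begin{proof}
We omit $\ell$, and write $A=a/s$ and $\rho_p=t_p/(dL)$. The assumption reads $\sum_p1/\rho_p\ge4A/\kappa$. A {\em $k$-path} is a sequence $(v_1,\dots,v_k)\in U_1\times\dots\times U_k$ with $|v_1-u|<A$. Its steps are $g_1=0$ and $g_p=|v_p-v_{p-1}|$ for $p\geq2$. If $f_{P+1}(u)<a$, then unwinding the recursion gives a $P$-path with $\sum_pg_p<A$. Define
\[
Z_k=\sum_{k\text{-paths}}\ \prod_{p=1}^k2e^{-4\rho_pg_p}.
\]
The set $U_p$ has intensity at most $\rho_p$ and is independent of the earlier sets. Thus $\E Z_1\le4A\rho_1$, and for every $v$,
\[
\E\sum_{v'\in U_p}2e^{-4\rho_p|v'-v|}\le2\rho_p\int_\R e^{-4\rho_p|g|}\,dg=1.
\]
So $(Z_k)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\kappa$ we have $Z_k\le4A\rho_1/\kappa$ for all $k$. In this event, every $P$-path satisfies, for all $k\le P$,
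\[
\sum_{p=1}^k(\ln2-4\rho_pg_p)\le\ln\frac{4A\rho_1}\kappa\le\frac{4A\rho_1}{e\kappa}.
\]
The weights $1/\rho_p$ are positive and nonincreasing, so summation by parts gives
\[
\sum_{p=1}^P\Big(\frac{\ln2}{\rho_p}-4g_p\Big)\le\frac{4A}{e\kappa}.
\]
Therefore $\sum_pg_p\ge(\ln2-\frac1e)A/\kappa>A$ for every $P$-path, and so $f_{P+1}(u)=a$.
\end{proof}

\subsection{Analysis of the attack}

\begin{proposition}\label{prop:attack}
Suppose that $a\in(0,\frac14]$, $s\in(0,\frac12]$, and $\zeta>0$ satisfy
\[
(1+2a)(1+s)\gamma\le1,\qquad\zeta+\frac\alpha{2a}<\frac12,\qquad2\beta+2\zeta+\delta^*<1.
\]
Then $\sum_{i\ge0}w(i)^{-2}\le\frac{6a\gamma}{\zeta^2sd}$.
\end{proposition}

\begin{proof}
Assume that the sum is larger. Let $L=\frac1{\gamma(1+s)}$, so that $L\ge1+2a$ and $L\ge\frac2{3\gamma}$. Fix $\eta>0$ with $2\beta+2\zeta+\delta^*+4\eta<1$.

\paragraph{Phases.} Let $T_0=0$, $t_p=w(T_{p-1})$, and $T_p=T_{p-1}+t_p$. Phase $p\ge1$ consists of rounds $T_{p-1}+1,\dots,T_p$, and the training set is phase 0. Since $w$ is nondecreasing, so is $(t_p)$, and $\sum_{T_{p-1}\le i<T_p}w(i)^{-2}\le1/t_p$. Hence there is $P$ with
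\[
\sum_{p=1}^P\frac1{t_p}\ge\frac{4a}{\zeta^2sdL}.
\]
We use the experiment of Section~\ref{sec:compare} with $T=T_P$, and regard the test records as phase $P+1$. We take $Q$ so large that the majority of $Q$ independent bits, each equal to 1 with probability at most $\zeta+\frac\alpha{2a}$, equals 1 with probability at most $\eta$. If $i\le T_p$ then $i+w(i)\le T_{p+1}$. So a profile compares only records from the same phase or from consecutive phases.

\paragraph{Two coupled inputs.} Give each record an independent uniform ladder index $\ell\in[d]$ and an independent {\em base point} $u$, as follows.
\begin{itemize}
\item For a training record, $u$ is uniform in $[0,1]$, and the label is 1 iff $u<\frac12$.
\item For a query, $u$ is uniform in $[-a,L-a]$.
\item For a test record, $u$ is uniform in $W=(\frac12-a,\frac12+a)$.
\end{itemize}
The queries define functions $f_p^\ell$ as in Section~\ref{sec:drift}. In {\em world $+$}, the {\em position} of a record in phase $p$ is $u+f^\ell_p(u)$. In {\em world $-$}, it is $u-f^\ell_p(u)$. The maps $u\mapsto u\pm f_p^\ell(u)$ are strictly increasing, have slopes in $[1-s,1+s]$, and depend only on earlier phases. In particular, within each world the positions are almost surely distinct.

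All positions lie in $[-1,L]$. Cut this interval into finitely many cells, with $\frac12$ as one of the cut points. Make the cells so short that, with probability at least $1-\eta$, no two positions in the same world share a cell. Number the pairs (ladder index, cell) lexicographically by $1,\dots,N$, and let the value of a record be the number of its pair. This defines random inputs $x^+$ and $x^-$ over $[N]$.

When no cell is shared, $x^+$ and $x^-$ have the same profile. Indeed, their tags agree, and records with different ladder indices are ordered by these indices. Now take two records with the same index $\ell$, both lying in phases $p$ and $p+1$. By \eqref{eq:pinned}, or by $f_0^\ell=f_1^\ell$ if $p=0$, both positions are obtained from the base points by the same increasing map $u\mapsto u\pm f^\ell_{p+1}(u)$. So in both worlds the records are ordered as their base points are.

Take $N'$ from Lemma~\ref{lem:compare}, take ladders of height $N'$, and apply the blurring $\pi$ that the lemma provides. Then
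\begin{equation}\label{eq:close}
\E\,\Phi(x^-)-\E\,\Phi(x^+)\le\delta^*+2\eta.
\end{equation}

\paragraph{Both worlds are legal.} Rounding and blurring turn a pair (ladder index, position) into a random point of $X$. Let $\DDD$ be the law of this point when the pair is uniform in $[d]\times[0,1]$. Let $\theta_\ell$ be the largest element in the support of $\pi_v$, where $v$ numbers the pair consisting of $\ell$ and the cell just below $\frac12$. The concept $c\in C$ associated with $\theta$ labels a point 1 exactly when its position is below $\frac12$ (almost surely). The training set therefore consists of independent samples from $\DDD$, labeled by $c$.

In either world, the map $u\mapsto u\pm f_p^\ell(u)$ sends $[-a,L-a]$ onto an interval containing $[0,L-2a]\supseteq[0,1]$. So, given everything drawn earlier, the index and position of the next query have density at least $\frac1{dL(1+s)}=\frac\gamma d$ on $[d]\times[0,1]$. It follows that the conditional law $\mathcal L$ of the next query, given only the earlier inputs of $\AAA$, satisfies $\mathcal L\ge\gamma\DDD$. An adversary who samples from $(\mathcal L-\gamma\DDD)/(1-\gamma)$ produces exactly this stream in Definition~\ref{def:robust}. Hence, in each world, $\error_\DDD(c,h_T)\le\alpha$ with probability at least $1-\beta$.

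\paragraph{Accuracy tells the worlds apart.} Call $(\ell,u)\in[d]\times W$ {\em stuck} if $f^\ell_{P+1}(u)<a$. By Lemma~\ref{lem:drift} with $\kappa=\zeta^2$ and Markov's inequality, with probability at least $1-\zeta$ at most a $\zeta$ fraction of $[d]\times W$ is stuck.

Consider world $+$, and condition on a history up to round $T$ in which this holds and $h_T$ has error at most $\alpha$. A test record that is not stuck has position $u+a$. The pair $(\ell,u+a)$ is uniform in $[d]\times(\frac12,\frac12+2a)$. This set has measure $2a$ in $[d]\times[0,1]$, and its true label is 0. So the test records are labeled 1 independently, each with probability at most $\zeta+\frac\alpha{2a}$. By the choice of $Q$, we get $\E\,\Phi(x^+)\le\beta+\zeta+\eta$.

In world $-$, the positions $u-a$ are uniform in $(\frac12-2a,\frac12)$, where the true label is 1. The same argument gives $\E\,\Phi(x^-)\ge1-\beta-\zeta-\eta$. Together with \eqref{eq:close}, this contradicts the choice of $\eta$.
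\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
For Item~1, pick $a$ strictly between $\alpha$ and $\min\{\frac14,\frac{1-\gamma}{2\gamma}\}$. Then $(1+2a)\gamma<1$, so Proposition~\ref{prop:attack} applies with small enough $s$ and $\zeta$. For Item~2, take $a=2\alpha$, $s=\frac{1-\gamma}2$, and $\zeta=\frac15$. The first condition of the proposition holds because $(1+2a)(1+s)\gamma\le(1+s)^2(1-2s)\le1$, and the other two are immediate. The pointwise statements follow because $w(i)^{-2}$ is nonincreasing.
\end{proof}

\section{Constructions with Short Retention}

In this section all of $\alpha,\beta,\gamma,\eps,\delta^*$ lie in $(0,1]$, and $K$ is a sufficiently large absolute constant. Within the utility analyses, the constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $K$.

Both algorithms are specified by a nondecreasing sequence $t_0,t_1,\dots$ with $n\le t_0$, where phase $p\ge1$ lasts $t_p$ rounds. For both of them we put $\delta_p=\frac{\delta^*}{2(p+1)^2t_p}$ and
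\begin{equation}\label{eq:params}
\bdelta(0)=\delta_0,\quad w(0)=t_1,\qquad\quad\bdelta(i)=\delta_p,\quad w(i)=t_p+t_{p+1}\quad\text{for $i$ in phase $p$}.
\end{equation}
Note that $\bdelta$ has total at most $\sum_{p\geq0} t_p\delta_p\le\delta^*$.

\subsection{Additional preliminaries}

\begin{theorem}[Advanced composition \cite{DRV}]\label{thm:comp}
For every $\delta>0$, the adaptive composition of $t$ mechanisms, each $\eps_0$-DP, is $\big(\eps_0\sqrt{2t\ln(1/\delta)}+t\eps_0(e^{\eps_0}-1),\,\delta\big)$-DP. In particular, it is $(\eps',\delta)$-DP if $\eps'\le1$, $\delta\le\frac12$, and $\eps_0=\eps'/\sqrt{8t\ln(1/\delta)}$.
\end{theorem}

The next statement is the relative deviation bound of Vapnik and Chervonenkis (see \cite[Section~5.1]{BBL}), applied to the symmetric differences of concepts.

\begin{theorem}\label{thm:VC}
Let $C$ have VC dimension $d$. With probability at least $1-\beta'$ over $m$ independent samples from $\DDD$, every $f,g\in C$ that disagree on $k$ of the samples satisfy
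$\error_\DDD(f,g)=O\big(\frac{k+d\ln(m+1)+\ln(2/\beta')}m\big)$.
\end{theorem}

\begin{theorem}[DKW inequality \cite{Massart}]\label{thm:DKW}
The empirical distribution function of $m$ i.i.d.\ real random variables is uniformly within $\tau$ of the true one, except with probability at most $2e^{-2m\tau^2}$.
\end{theorem}

\subsection{A generic construction}

Let $C$ have VC dimension $d\geq1$. Write $R=\frac d{\alpha\gamma\eps}$ and $\Lambda_p=\ln\frac{K(p+1)R}{\beta\delta^*}$.

\begin{theorem}\label{thm:UB}
Algorithm \texttt{Relay} is an $(\alpha,\beta,\gamma,n)$-everlasting robust predictor for $C$ with $n=O\big(\frac{d^2\Lambda_0^5}{\alpha^2\gamma\eps^2}\big)$. It is $(\eps,\bdelta)$-private, where $\bdelta$ has total at most $\delta^*$, and it has $(\eps,\bdelta)$-retention
\[
w(i)=O\Big(\sqrt{R\,i\,\Lambda_i^3}+R^2\Lambda_i^5\Big).
\]
\end{theorem}

The algorithm passes a concept from each phase to the next, at a cost of about $\frac d{\gamma\eps t_p}$ in error. The answers given to the users play no part in this handover, so their errors do not accumulate. The phases then need to grow only slightly faster than linearly.

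\begin{framed}
\noindent{\bf Algorithm \texttt{Relay}}

\smallskip\noindent{\bf Parameters:} $t_p=\lceil K(Rp\Lambda_p^3+R^2\Lambda_p^5)\rceil$, \ $n=\lceil\gamma t_0\rceil$, \ $q=\frac\eps{16}$, \ $\lambda_p=\big(32t_p\ln\frac1{\delta_{p-1}}\big)^{-1/2}$, and $k_p=\lceil\frac2{\lambda_p}\ln\frac4\alpha\rceil$.

\smallskip\noindent Put each training example in $S_0$ independently with probability $q$, and erase the others. Then, for $p=1,2,\dots$:
\begin{enumerate}
\item Assign each element of $S_{p-1}$ to one of $k_p$ parts, independently and uniformly. For each part $j$, use a fixed rule to pick a concept $g_j\in C$ with the fewest mistakes on that part.
\item Let $U=\emptyset$. In each of the next $t_p$ rounds, given a query $x\ne\bot$, answer $y\in\{0,1\}$ with probability proportional to $\exp(\lambda_p\cdot|\{j:g_j(x)=y\}|)$. Independently, add $x$ to $U$ with probability $q$.
\item Let $\Pi$ be the set of restrictions of concepts in $C$ to the points that appear in $S_{p-1}$ or $U$. Choose $\psi\in\Pi$ with probability proportional to $2^{-(\text{number of mistakes of $\psi$ on }S_{p-1})}$. Let $S_p=\{(x,\psi(x)):x\in U\}$, and erase everything except $S_p$.
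\end{enumerate}
\end{framed}

Step~3, and Step~1 of the following phase, are performed at the end of the last round of phase $p$. Step~1 of the first phase is part of the training.

\subsubsection{Privacy and retention analysis of \texttt{Relay}}

\begin{lemma}\label{lem:phase}
Run phase $p$ against an adaptive attacker, starting from $S_{p-1}=S$, and let $Y(S)$ consist of the transcript and $S_p$. For neighboring $S,S'$ and every event $F$,
\[
\Pr[Y(S)\in F]\le3e\cdot\Pr[Y(S')\in F]+3\delta_{p-1}.
\]
\end{lemma}

\begin{proof}
Assign the common elements of $S$ and $S'$ to the same parts. Then at most one concept $g_j$ differs, so each answer is $2\lambda_p$-DP. By Theorem~\ref{thm:comp}, the transcript is $(1,\delta_{p-1})$-DP. The same holds for the pair consisting of the transcript and $U$, as $U$ is a random subsample of the queries.

Fix this pair, and consider inserting one labeled point into $S_{p-1}$. Every pattern in the old set $\Pi$ has one or two extensions in the new one, and their total weight is $\frac12$, $1$, or $\frac32$ times its old weight. So the probability of each old pattern changes by a factor of at most 3 in either direction. The old pattern determines $S_p$, and the lemma follows.
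\end{proof}

\begin{lemma}
\texttt{Relay} is $(\eps,\bdelta)$-private and has $(\eps,\bdelta)$-retention $w$, for $\bdelta$ and $w$ as in \eqref{eq:params}. This $w$ satisfies the bound in Theorem~\ref{thm:UB}.
\end{lemma}

\begin{proof}
It suffices to prove retention, since a shorter view is a function of a longer one. Let $i$ be a round in phase $p$, let $T\ge i+w(i)$, and let $F$ be an event about $(\View_T,\sigma_T)$ that implies $r^*=i$. Let $P^b$ be its probability when the secret bit is $b$. Let $P^+$ be its probability when $b=1$ and the coin of round $i$ says to store the query. A challenge that is not stored affects neither the view nor the state. Hence
\[
P^1=(1-q)P^0+qP^+,
\]
and in particular $P^0\le P^1/(1-q)\le e^\eps P^1$.

For the other direction, couple the executions that define $P^+$ and $P^0$. When $r^*=i$, they agree until Step~3 of phase $p$, except that in the first one $U$ also contains the challenge. Every pattern on the other points has one or two extensions to the challenge, each with the same weight. So its probability in the first execution is at most twice its probability in the second. Given this pattern, the two versions of $S_p$ are neighboring, whatever label the challenge gets.

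Now apply Lemma~\ref{lem:phase} to phase $p+1$. This phase ends by round $T$, and everything after it is a randomized function of the view so far and $S_{p+1}$. We obtain $P^+\le6eP^0+6\delta_p$. As $6e<17$,
\[
P^1\le(1+16q)P^0+6q\delta_p\le e^\eps P^0+\bdelta(i).
\]
For $i=0$, fix the coins of the attacker and let the larger training set play the role of $b=1$. The same argument applies to the coin that puts the extra example in $S_0$, with Lemma~\ref{lem:phase} used for phase 1.

Finally, if $i$ is in phase $p\ge2$, then $i>t_1+\dots+t_{p-1}=\Omega(Rp^2\Lambda_p^3)$, and $p\le i$. Thus $Rp\Lambda_p^3=O(\sqrt{Ri\Lambda_i^3})$, which gives the stated bound. For $i\le t_1$ we have $w(i)=O(R^2\Lambda_0^5)$.
\end{proof}

\subsubsection{Utility analysis of \texttt{Relay}}

The next lemma completes the proof of Theorem~\ref{thm:UB}.

\begin{lemma}
\texttt{Relay} is an $(\alpha,\beta,\gamma,n)$-everlasting robust predictor for $C$.
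\end{lemma}

\begin{proof}
Let $c_0$ be the target, and let $c_p\in C$ extend the pattern chosen at the end of phase $p$. Then $S_p$ is labeled by $c_p$. Fix $p\ge1$ and let $\beta_p=\frac\beta{8p^2}$. We have $t_p=O(t_{p-1})$ and $k_p=O(\sqrt{t_p}\,\Lambda_p^{3/2})$, and the logarithms of $t_p$, $k_p$, and $\frac1{\beta_p}$ are $O(\Lambda_p)$.

Call an element of $S_{p-1}$ legitimate if it is a training example or was a legitimate query. The coins that determine legitimacy, storage, and parts can be drawn in advance. Given these coins, the legitimate points are independent samples from $\DDD$. The number of them in each part is binomial, with mean at least
\[
\frac{\gamma q\,t_{p-1}}{k_p}=\Omega\Big(\frac{\gamma\eps\sqrt{t_p}}{\Lambda_p^{3/2}}\Big)=\Omega\Big(\frac{\sqrt K\,d\Lambda_p}\alpha\Big).
\]
Each of the following events therefore fails with probability at most $\beta_p$.
\begin{enumerate}
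\item Every part has at least $\frac{\gamma qt_{p-1}}{2k_p}$ legitimate points. (Use the Chernoff bound.)
\item Theorem~\ref{thm:VC} holds for the legitimate points of every part, with $\beta'=\beta_p/k_p$.
\item Theorem~\ref{thm:VC} holds for all legitimate points of $S_{p-1}$ together, with $\beta'=\beta_p$.
\item The concept $c_p$ makes at most $\log_2(|\Pi|/\beta_p)$ mistakes on $S_{p-1}$. (The pattern of $c_{p-1}$ has weight 1, and the patterns with more mistakes than this have total weight at most $\beta_p$.)
\end{enumerate}
Since $\sum_p4\beta_p\le\beta$, we may assume that these events hold for all $p$. Theorem~\ref{thm:VC} is uniform over $C$, so it applies however the adversary influences the chosen concepts.

By Sauer's lemma, $|\Pi|\le(t_{p-1}+t_p+1)^d$. Events 1, 3, and 4 now give
\[
\error_\DDD(c_p,c_{p-1})=O\Big(\frac{d\Lambda_p}{\gamma\eps t_p}\Big)=O\Big(\frac\alpha{Kp\ln^2(p+1)}\Big).
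\]
For large $K$ these bounds sum to at most $\frac\alpha2$, so every $c_p$ is within $\frac\alpha2$ of the target.

In phase $p$, each $g_j$ agrees with $c_{p-1}$ on its part. By Events 1 and 2, $\error_\DDD(g_j,c_{p-1})=O(\alpha/\sqrt K)\le\frac\alpha{16}$. By Markov's inequality, the points on which at least a quarter of the $g_j$ disagree with $c_{p-1}$ have mass at most $\frac\alpha4$. On any other point, the answer differs from $c_{p-1}$ with probability at most $e^{-\lambda_pk_p/2}\le\frac\alpha4$. So every hypothesis used in phase $p$ is within $\frac\alpha2$ of $c_{p-1}$, and hence within $\alpha$ of the target.
\end{proof}

\subsection{Thresholds below the critical poisoning rate}

Consider the concepts $c_\theta$ over $\R$, where $c_\theta(x)=1$ iff $x\le\theta$. Under light poisoning, the predictor can avoid passing a concept between phases. It remembers only the {\em quantile} of the threshold, and locates this quantile afresh in every phase. Together with Item~1 of Theorem~\ref{thm:LB}, the next result proves Theorem~\ref{thm:introPT}.

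\begin{theorem}
Suppose that $g=\alpha-\frac{1-\gamma}{2\gamma}$ is positive. Then Algorithm \texttt{Quantile} is an $(\alpha,\beta,\gamma,n)$-everlasting robust predictor for thresholds. It is $(\eps,\bdelta)$-private, where $\bdelta$ has total at most $\delta^*$, and it has $(\eps,\bdelta)$-retention
$w(i)=O\big(\frac1{g^2\eps^2}\log\frac{i+2}{g\eps\beta\delta^*}\big)$. Moreover, $n\le w(0)$.
\end{theorem}

\begin{framed}
\noindent{\bf Algorithm \texttt{Quantile}}

\smallskip\noindent{\bf Parameters:} $t_p=\big\lceil\frac K{g^2\eps^2}\ln\frac{K(p+1)}{g\eps\beta\delta^*}\big\rceil$, \ $n=t_0$, and $\lambda_p=\eps\big(32t_p\ln\frac1{\delta_{p-1}}\big)^{-1/2}$. Every incoming point is paired with an independent uniform number in $[0,1]$, which is used to break ties.
\begin{enumerate}
\item Let $\hat a=\big(\text{number of positive training examples}+\Lap(\frac2\eps)\big)/t_0$, and let $U_0$ contain the training points. Put $m_1=\hat a$, and $m_p=\gamma\hat a+\frac{1-\gamma}2$ for $p\ge2$.
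\item In each round of phase $p$, given a query $x\ne\bot$, add $x$ to $U_p$ and answer 1 iff
\[
|\{u\in U_{p-1}:u\le x\}|+\Lap(1/\lambda_p)\le m_p\,t_{p-1}.
\]
At the end of the phase, erase everything except $\hat a$ and $U_p$.
\end{enumerate}
\end{framed}

\begin{proof}
The number $\hat a$ is $\frac\eps2$-DP with respect to the training set. Given $\hat a$ and all tie-breaking numbers, the answers in phase $p$ are $(\frac\eps2,\delta_{p-1})$-DP with respect to $U_{p-1}$, by Theorem~\ref{thm:comp}. Apart from its own answer, an input affects nothing else before it is erased. This gives privacy and retention with the parameters in \eqref{eq:params}.

For utility, let $\tau=g/10$, and note that $g>0$ implies $\gamma>\frac13$. Let $G$ be the distribution function of a legitimate point, with ties broken as in the algorithm, and let $a=\Pr_{x\sim\DDD}[c(x)=1]$. For a legitimate $x$, the variable $G(x)$ is uniform in $[0,1]$, and almost surely $c(x)=1$ iff $G(x)\le a$. With probability at least $1-\beta$, all of the following hold.
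\begin{itemize}
\item We have $|\hat a-a|\le\tau$, and the empirical distribution function of $U_0$ is within $\tau$ of $G$.
\item For all $p\ge1$ and all $x$, the number of legitimate points $u\le x$ in $U_p$ is within $\tau t_p$ of $\gamma G(x)t_p$. In particular, at most $(1-\gamma+\tau)t_p$ points of $U_p$ are adversarial.
\end{itemize}
This follows from the Laplace tail bound, Theorem~\ref{thm:DKW}, and a union bound over $p$. For the second item, apply the theorem to the variable that equals $G(x_r)$ in a legitimate round $r$ and equals 2 otherwise.

Let $p\ge2$, and let $\xi$ be the noise in Step~2 divided by $t_{p-1}$. Then $\E|\xi|=\frac1{\lambda_pt_{p-1}}=O(g/\sqrt K)\le\tau$. The count in Step~2, divided by $t_{p-1}$, is within $\frac{1-\gamma}2+2\tau$ of $\gamma G(x)+\frac{1-\gamma}2$. So a wrong answer requires
\[
|G(x)-a|\le\frac{1-\gamma}{2\gamma}+\tau+\frac{2\tau+|\xi|}\gamma\le\frac{1-\gamma}{2\gamma}+7\tau+3|\xi|.
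\]
For fixed $\xi$, the points that are answered 1 form an initial segment of the order. All wrong answers therefore lie on one side of the threshold, and their mass is at most the right-hand side above. Averaging over $\xi$, the error is at most $\frac{1-\gamma}{2\gamma}+10\tau=\alpha$. In phase 1 the same argument bounds the error by $3\tau\le\alpha$.
\end{proof}

\end{document}
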